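\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Sel}{\textsc{TiltSelect}}
\newcommand{\Str}{\textsc{TiltStream}}
\newcommand{\Win}{\textsc{TiltWindow}}

\begin{document}
\title{Representative Subset Selection over Sliding Windows\\ with Random Knapsack Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Li and Tan maximize a monotone submodular utility over a sliding window of size $W$ under $d$ knapsack constraints. Their guarantees lose a factor linear in $d$. Their experiments on the effect of $d$, however, draw all costs independently at random. We ask how much $d$ matters for such costs when the utility and the arrival order remain adversarial. For i.i.d.\ costs from an arbitrary known distribution, bounded by a fixed fraction $\delta<1$ of the budget, we show that the best loss factor achievable in small memory is
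\[
\Theta\big(\log\min\{d,\log W\}\big).
\]
In particular, it is $O(\log\log W)$ however many knapsacks there are. Our algorithm makes polylogarithmically many function calls per element. Its main component is a prophet inequality for packing random vectors with independent coordinates, with a constant that is independent of the dimension. The matching lower bound holds for additive utilities and two-valued costs. Independence between knapsacks is essential: without it, i.i.d.\ cost vectors can force a loss polynomial in $\min\{d,\log W\}$.
\end{abstract}

\section{Introduction}

A summary of a data stream should be informative, recent and affordable. Wang, Li and Tan~\cite{WLT} express these requirements as submodular maximization with a $d$-knapsack constraint (SMDK) over a sliding window. Their \textsc{KnapWindow} framework stores the window and is $\frac{1-\varepsilon}{1+d}$-approximate. Their \textsc{KnapWindowPlus} framework stores few elements and is $\frac{1-\varepsilon'}{2+2d}$-approximate. For adversarial costs, a polynomial dependence on $d$ cannot be avoided by efficient offline algorithms, under standard complexity assumptions~\cite{CK}. Nor can it be avoided by online algorithms that may discard earlier choices~\cite{CJTW}.

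The costs in~\cite{WLT} are not always adversarial. Their active set application draws costs from an arbitrary distribution. Their study of the effect of $d$ draws every cost independently, and finds that the solution quality relative to a greedy baseline hardly changes with $d$. That experiment uses the range $[0.02,0.08]$, where any number of knapsacks is within a factor $4$ of a cardinality constraint. So it leaves the general question open: \emph{if costs are independent draws from an arbitrary distribution, what is the price of having $d$ knapsacks?}

Randomness does not obviously help. A long window contains elements with very atypical cost vectors, and groups of elements that fit together by coincidence. The optimum can use both. Moreover, the adversary still decides which elements are valuable and when they arrive.

In this paper we answer the question up to a constant factor. Let $\delta<1$ bound the individual costs, and put
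\[
\ell=2+\min\{d,\lceil\log_2W\rceil\}.
\]
Our contributions are the following.
\begin{itemize}
\item We give an online rule, \Sel, for packing i.i.d.\ vectors with independent coordinates. It packs an $\Omega(1-\delta)$ fraction of the expected offline maximum, in every dimension and for all marginal distributions (Theorem~\ref{thm:sel} and Corollary~\ref{cor:prophet}).
\item We build a sliding window framework, \Win, that loses a factor $O(\frac{\log\ell}{1-\delta})$ on i.i.d.\ costs (Theorem~\ref{thm:win}). If each knapsack has its own distribution, a variant loses $O(\frac{\log 2d}{1-\delta})$ (Theorem~\ref{thm:nonid}).
\item For every fixed $\delta$, we prove that a loss of $\Omega(\log\ell)$ is unavoidable, even for algorithms that keep $2^{\ell^{c}}$ elements, where $c=c(\delta)>0$ (Theorem~\ref{thm:lb}).
\item We show that the loss can be $\ell^{\Omega(1)}$ if the costs of one element may depend on each other (Theorem~\ref{thm:dep}).
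\end{itemize}
Our algorithms know the cost distribution. The results are asymptotic, and the constants in our proofs are large.

Section~\ref{sec:def} defines the model. Sections~\ref{sec:sel} and~\ref{sec:win} present and analyze \Sel{} and \Win. Section~\ref{sec:lb} proves the lower bounds, Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:def}

\textbf{Stream and Utility.}
Elements $v_1,v_2,\ldots$ arrive one at a time. The active window at time $t$ is $A_t=\langle v_{t'},\ldots,v_t\rangle$, where $t'=\max(1,t-W+1)$. The utility $f$ is monotone and submodular with $f(\emptyset)=0$. We write $\Delta_f(v|S)=f(S\cup\{v\})-f(S)$. Let $\theta$ be the ratio between the largest and the smallest positive singleton utility.

\textbf{Random Costs.}
Each element reveals a cost vector $c(v)\in[\gamma,\delta]^d$ on arrival, where $0<\gamma\le\delta<1$. We call $\eta=1-\delta$ the \emph{slack}. A set $S$ is \emph{feasible} if $c(S)=\sum_{v\in S}c(v)\le\mathbf1$. The utility and the order are fixed first. The cost vectors are then drawn independently from a known product distribution $\D=\D_1\times\cdots\times\D_d$. We speak of \emph{independent costs} in general, and of \emph{i.i.d.\ costs} if $\D_1=\cdots=\D_d$.

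\begin{definition}[Loss]
Let $\OPT_t$ be the largest utility of a feasible subset of $A_t$. An algorithm has loss $\alpha$ if it always returns a feasible $S_t\subseteq A_t$, and $\E f(S_t)\ge\E[\OPT_t]/\alpha$ for every utility, order and time $t$.
\end{definition}

As in~\cite{WLT}, we measure time in calls to $f$ and space in stored elements. Probabilities computed from $\D$ involve no calls to $f$, and we do not account for the arithmetic they need.

\begin{example}
Let $\gamma$ be tiny. If $d=1$ and costs are uniform on $[\gamma,\frac12]$, then about $\sqrt m$ of $m$ elements fit together, but only unusually cheap ones. Suppose instead that $d$ is large, and each cost is $0.6$ with probability $d^{-1/2}$ and $\gamma$ otherwise. All elements now look alike, but two of them conflict with probability about $1-1/e$. Feasible sets resemble independent sets in a dense random graph.
\end{example}

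\textbf{Challenges.}
A general distribution mixes these two effects. We must reject expensive elements without rejecting many more than the optimum does. We must also leave room for later elements in all knapsacks at once. Since $d$ is unbounded, the analysis cannot lose even a constant factor in probability per knapsack.

We use the Chernoff bounds $\Pr[X\le(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2}$ and $\Pr[X\ge x]\le e^{-\mu}(e\mu/x)^x$ for $x\ge\mu$, where $X$ is a sum of independent $[0,1]$ variables and $\mu=\E X$. Outside Section~\ref{sec:lb}, hidden constants are absolute unless we say otherwise.

\section{The TiltSelect Rule}\label{sec:sel}

This section ignores the utility and assumes only independent costs. Given a sequence of independent vectors from $\D$, let $\rk(m)$ be the largest size of a feasible subset of the first $m$.

\begin{definition}[Selector]
An $(n,p)$-selector is offered cost vectors one at a time and accepts or rejects each. It is \emph{full} after $n$ acceptances. The accepted vectors always form a feasible set. In every reachable state in which it is not full, it accepts a fresh vector from $\D$ with probability at least $p$.
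\end{definition}

Such a selector fills after about $n/p$ offers. Our goal is to choose $p$ so large that, by then, the offline maximum is still $O(n/\eta)$.

\subsection{The TiltSelect Algorithm}

For a product distribution $\nu$ on $[0,\delta]^d$ and independent $X_1,X_2,\ldots\sim\nu$, define
\[
P_r(z)=\Pr[z+X_1+\cdots+X_r\le\mathbf1],\qquad a_\nu(r)=-\tfrac1r\ln P_r(0)\in[0,\infty].
\]
Algorithm~\ref{alg:sel} imagines completing its set to $2n$ vectors with draws from $\nu$. It accepts a vector if the completion remains nearly as likely to fit, and the price $y\cdot x$ is bounded.

\begin{algorithm}[ht]
\caption{\Sel}\label{alg:sel}
\begin{algorithmic}[1]
\Require A size $n$, a product distribution $\nu$ with $P_{2n}(0)>0$, prices $y\in\mathbb R_{\ge0}^d$
\State $z\gets0$, $i\gets0$
\For{each offered vector $x$, while $i<n$}
\If{$P_{2n-i-1}(z+x)\ge P_{2n-i}(z)/8$ and $y\cdot x\le256$}
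\State accept $x$, $z\gets z+x$, $i\gets i+1$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{untilted} rule uses $\nu=\D$ and $y=0$. In general we tilt $\D$ towards cheap vectors. For an exponent $B\ge1$, let
\begin{equation}\label{eq:tilt}
w(x)=\prod_{j=1}^d\max(0,1-y_jx_j)^B,\qquad Z=\E_\D w,\qquad \nu(dx)=w(x)\D(dx)/Z.
\end{equation}
Lemma~\ref{lm:tilt} specifies $y$ and $B$.

\subsection{Theoretical Analysis}

We first bound the acceptance probability in terms of $a_\nu$ (Lemma~\ref{lm:look}). We then show that $a_\nu(r)$ drops at least proportionally when $r$ is reduced, once the mean load is small (Lemma~\ref{lm:growth}). The tilt makes the mean load small (Lemma~\ref{lm:tilt}). Theorem~\ref{thm:sel} combines these facts with a first moment bound on $\rk$. Finally, Lemma~\ref{lm:chain} removes the need to know the number of offers.

\begin{lemma}\label{lm:look}
Algorithm~\ref{alg:sel} keeps $z\le\mathbf1$. In a reachable state with $i<n$, let $\rho(x)=P_{2n-i-1}(z+x)/P_{2n-i}(z)$. Then $\pi=\rho\nu$ is a product probability distribution, and
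\[
\pi\big[\,1/8\le\rho\le e^{16a_\nu(2n)+24}\,\big]\ge3/4.
\]
In particular, the untilted rule is an $(n,\frac34e^{-16a_\D(2n)-24})$-selector.
\end{lemma}
\begin{proof}
Put $r=2n-i$. By induction $P_r(z)\ge8^{-i}P_{2n}(0)>0$, so $z\le\mathbf1$.

Condition $X_1,\ldots,X_r$ on $z+\sum_k X_k\le\mathbf1$. Each $X_k$ then has law $\pi$. This is a product law because $P_r$ factors over the coordinates. The conditional joint law has relative entropy $-\ln P_r(z)$ with respect to $\nu^r$. Relative entropy with respect to a product is at least the sum of the relative entropies of the marginals. As $r>n$,
\[
\E_\pi\ln\rho\le-\tfrac1r\ln P_r(z)\le2a_\nu(2n)+\ln8.
\]
The negative part of $\ln\rho$ has $\pi$-expectation at most $\max_u u\ln(1/u)=1/e$. So its positive part has expectation at most $2a_\nu(2n)+3$. By Markov's inequality, the upper bound on $\rho$ fails with probability at most $1/8$. Also $\pi[\rho<1/8]=\int_{\rho<1/8}\rho\,d\nu\le1/8$. The last claim follows by dividing $3/4$ by the upper bound on the density $\rho$.
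\end{proof}

\begin{lemma}\label{lm:growth}
Suppose that every coordinate of $\nu$ has mean at most $\mu$. Let $n,R,h$ be positive integers with $Rn\mu\le\eta/2$ and $2Rn\le h$. Then $a_\nu(n)$ is finite, and $a_\nu(n)\le\frac{32}{R}a_\nu(h)$.
\end{lemma}
\begin{proof}
Since $a_\nu$ is a sum over the coordinates, we may assume $d=1$. Let $G(r)=1-P_r(0)$. By Markov's inequality, $G(n)\le1/2$.

The slack means that an overflow requires two unlikely events. For a block of $n$ draws, let $A$ be its first partial sum exceeding $\eta/2$, with $A=0$ if there is none. Then $A\le\eta/2+\delta=1-\eta/2$. Put
\[
q=\Pr[A>0],\qquad g(u)=\Pr[X_1+\cdots+X_n>1-u].
\]
Markov's inequality gives $q\le1/R$ and $g(A)\le1/R$. If $q=0$ then $a_\nu(n)=0$, so assume $q>0$. The draws after the first crossing of $\eta/2$ are fresh. Hence $G(n)\le q\,\E[g(A)\mid A>0]$.

Now take $2R$ independent blocks, and recall that $1-(1-x)^R\ge Rx/2$ for $0\le x\le1/R$. With probability at least $Rq/2$, one of the first $R$ blocks has $A>0$. The first such value has the law of $A$ given $A>0$. Given this value, one of the last $R$ blocks has sum above $1-A$ with probability at least $Rg(A)/2$. Therefore $G(2Rn)\ge R^2G(n)/4$.

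Finally, $h$ draws contain at least $h/(4Rn)$ disjoint groups of $2Rn$ draws, all of which must fit. So $a_\nu(h)\ge G(2Rn)/(4Rn)$, and
\[
n\,a_\nu(n)\le2G(n)\le8G(2Rn)/R^2\le32\,n\,a_\nu(h)/R.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:tilt}
Let $s>0$, and suppose that the support of each $\D_j$ has minimum $u_j\le1/s$. There are $y\ge0$ and $B\ge1$ with $Z>0$ for which the coordinate means $\mu_j$ of the law~\eqref{eq:tilt} satisfy:
\begin{enumerate}
\item[(i)] $\sum_jy_j\le s/4$, and $\mu_j\le128/s$ for all $j$;
\item[(ii)] if $B>1$, then $\sum_jy_j=s/4$, and $\mu_j=128/s$ whenever $y_j>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y_j\in[0,s/128]$ we have $y_ju_j<1$. So the tilt of $\D_j$ is well defined, and its mean $\mu_j(B,y_j)$ is continuous. If $\D_j$ has mean at most $128/s$, put $y_j(B)=0$.

Otherwise $\mu_j(B,0)>128/s>\mu_j(B,s/128)$. Let $y_j(B)$ solve $\mu_j(B,y_j)=128/s$. At a solution the tilted law is not a point mass, because its support contains $u_j<128/s$. Raising $y_j$ reweights it by a nonincreasing, nonconstant function, which strictly lowers the mean. The solution is thus unique, and by compactness it is continuous in $B$. For fixed $y_j>0$, the mean tends to $u_j$ as $B\to\infty$. Hence $y_j(B)\to0$.

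If $\sum_jy_j(1)\le s/4$, take $B=1$. Otherwise choose $B>1$ with $\sum_jy_j(B)=s/4$.
\end{proof}

\begin{theorem}\label{thm:sel}
Let $s_n=2\lceil C_0n/\eta\rceil$, where $C_0=64e^{25}$. There are $p_1\ge p_2\ge\cdots\ge0$ such that, for every $n$, an $(n,p_n)$-selector exists and
\begin{equation}\label{eq:rank}
\Pr[\rk(m)\ge s_n]\le\Big(\frac{mp_n}{16n}\Big)^{s_n/2}\qquad\text{for all }m.
\end{equation}
\end{theorem}
\begin{proof}
Write $s=s_n$ and $h=s/2$. If some $u_j$ exceeds $1/s$, then $\rk(m)<s$. In that case we reject everything and set $p_n=0$.

Otherwise run Algorithm~\ref{alg:sel} with the tilt of Lemma~\ref{lm:tilt}. Lemma~\ref{lm:growth} applies with $2n$ in place of $n$, $R=512$ and $\mu=128/s$. It gives $P_{2n}(0)>0$ and $16a_\nu(2n)\le a_\nu(h)$.

\textbf{Step 1: the acceptance probability.}
Fix a reachable state with $i<n$, and take $\rho=\prod_j\rho_j$ and $\pi$ from Lemma~\ref{lm:look}. Each factor $\rho_j(x_j)$ is nonincreasing, so $\E_\pi x_j\le\mu_j$. Thus $\E_\pi[y\cdot x]\le32$, and $\pi[y\cdot x>256]\le1/8$.

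We claim that $\pi[w(x)>2^{1-B}]\le1/8$. This is trivial if $B=1$, so let $B>1$. Let $J=\{j:z_j\le\eta/2\}$. The price test ensures $y\cdot z\le256n$. So $\sum_{j\notin J}y_j\le512n/\eta\le s/8$, and (ii) gives $\sum_{j\in J}y_j\ge s/8$.

For $j\in J$ we always have $z_j+x_j\le1-\eta/2$. Hence $\rho_j(x_j)$ is at least the probability that $2n$ draws from $\nu$ sum to at most $\eta/2$ in coordinate $j$. By Markov's inequality this is at least $1/2$. Using (ii) again,
\[
\E_\pi[y\cdot x]\ge\frac s8\cdot\frac12\cdot\frac{128}s=8.
\]
Under $\pi$ the terms $y_jx_j$ are independent and lie in $[0,1]$. The Chernoff bound gives $\pi[y\cdot x<1]\le e^{-3}<1/8$. Since $w(x)\le e^{-B\,y\cdot x}$, the claim follows.

Together with Lemma~\ref{lm:look}, these bounds give a set of $\pi$-probability at least $1/2$ on which $x$ is accepted and
\[
\frac{d\pi}{d\D}(x)=\frac{\rho(x)w(x)}Z\le\frac{e^{a_\nu(h)+24}\,2^{1-B}}Z.
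\]
So the rule is an $(n,p_n)$-selector with $p_n=\frac14e^{-24}\cdot2^BZe^{-a_\nu(h)}$.

\textbf{Step 2: the offline maximum.}
The prices $y\cdot x$ of a feasible set sum to at most $\sum_jy_j\le s/4$. If the set has $s$ vectors, then at least $h$ of them have $y\cdot x\le1/2$. These satisfy $w(x)\ge(1-y\cdot x)^B\ge2^{-B}$. By a union bound and a change of measure,
\begin{align*}
\Pr[\rk(m)\ge s]&\le\binom mh\,\E_{\D^h}\Big[\mathbf1\Big\{\sum_{k\le h}X_k\le\mathbf1\Big\}\prod_{k\le h}2^Bw(X_k)\Big]\\
&=\binom mh\big(2^BZe^{-a_\nu(h)}\big)^h\le\Big(\frac{4e^{25}mp_n}h\Big)^h.
\end{align*}
This implies~\eqref{eq:rank}.

Finally, $p_n=0$ for large $n$ because $\gamma>0$. A selector for a larger size can be stopped early, so we may replace $p_n$ by $\max_{n'\ge n}p_{n'}$. This makes the sequence monotone and preserves~\eqref{eq:rank}.
\end{proof}

\begin{corollary}\label{cor:prophet}
Given $m$, an online rule with irrevocable decisions selects a feasible set of expected size $\Omega(\eta\,\E\,\rk(m))$ from $m$ independent vectors drawn from $\D$.
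\end{corollary}
\begin{proof}
Let $n$ be the largest of $1,2,4,\ldots$ with $mp_n\ge4n$. Its selector fills with probability at least $1-e^{-1/2}$. Every larger power of two $n'$ has $\Pr[\rk(m)\ge s_{n'}]\le2^{-s_{n'}}$, so $\E\,\rk(m)=O(n/\eta)$. If no such $n$ exists, the same bound gives $\E\,\rk(m)=O(1/\eta)$, and we accept the first vector.
\end{proof}

A \emph{chain} runs the selectors of Theorem~\ref{thm:sel} for $n=1,2,4,\ldots$ in succession. Each builds its own set, starting when its predecessor is full. Let $\len(m)$ be the size of the largest of these sets after $m$ offers. The chain has then accepted at most $3\,\len(m)$ vectors in total.

\begin{lemma}\label{lm:chain}
Offer a chain an infinite sequence of independent vectors from $\D$. There is a random variable $\zeta$ with $\E\zeta=O(1)$ such that, almost surely,
\[
\rk(m)\le(4C_0/\eta)\,(2\,\len(m)+\zeta)\qquad\text{for all $m$ simultaneously.}
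\]
\end{lemma}
\begin{proof}
Let $n$ range over $1,2,4,\ldots$. If $p_n>0$, put $m_n=\lceil4n/p_n\rceil$. Call $n$ \emph{bad} if selector $n$ is not full after $m_n$ offers, or if $\rk(m_n)\ge s_n$. If $p_n=0$, then $n$ is not bad.

Filling all selectors up to $n$ takes $2n-1$ acceptances. Until then, every offer is accepted with conditional probability at least $p_n$. By the Chernoff bound and~\eqref{eq:rank}, $n$ is bad with probability at most $e^{-n/2}+(5/16)^{s_n/2}\le2e^{-n/2}$. Thus $\zeta=1+\sum_{n\text{ bad}}2n$ has bounded expectation.

Fix $m$. Let $n_*$ be the first selector that is not full after $m$ offers, so $n_*\le\max(1,2\,\len(m))$. Let $n\ge n_*$ be the least power of two that is not bad. Then $n\le2\,\len(m)+\zeta$. If $p_n=0$, then $\rk(m)<s_n$ by~\eqref{eq:rank}. Otherwise selector $n$ is full at time $m_n$ but not at time $m$, so $\rk(m)\le\rk(m_n)<s_n$. In both cases $s_n\le4C_0n/\eta$ finishes the proof.
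\end{proof}

\section{The TiltWindow Framework}\label{sec:win}

Until Section~\ref{sec:disc}, the costs are i.i.d.\ with mean $\mu$. We group elements by marginal gain and run a chain on each group. This loses a factor equal to the number of groups, which could be of order $\log\gamma^{-1}$. Two observations reduce it to $O(\log\ell)$.

Put $\Lambda=16\ell$. Call $v$ \emph{light} if $\|c(v)\|_1\le1/\Lambda$, and \emph{heavy} otherwise. First, by symmetry, light elements can be handled with a single knapsack. Second, there is a size $n_0$ up to which a selector accepts a constant fraction of all offers, while feasible sets are unlikely to contain more than $O(\Lambda^3n_0/\eta)$ heavy elements. Only the scales between these two sizes need separate groups.

\subsection{The TiltStream Algorithm}

\Str{} processes an append-only substream $I$ of length at most $2W$. If $d\le\lceil\log_2W\rceil$, let $n_0=1$. Otherwise let
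\begin{equation}\label{eq:n0}
h=\max\{r\in\mathbb Z_{\ge1}:r\le\Lambda^2/\mu,\ a_\D(r)\le\Lambda\},\qquad n_0=\max\Big\{1,\Big\lfloor\frac{\eta h}{128\Lambda^3}\Big\rfloor\Big\}.
\end{equation}
The maximum exists because $a_\D(1)=0$. The \emph{base selector} has size $n_0$. It accepts its first offer if $n_0=1$, and is the untilted rule otherwise. For a guess $\phi$ of the expected optimum, let
\[
L=\lceil\log_2(4096\Lambda^3)\rceil,\qquad\tau_i=2^{-i}\eta\phi/n_0\quad(0\le i\le L).
\]

\begin{algorithm}[ht]
\caption{\Str{} for one guess $\phi$}\label{alg:str}
\begin{algorithmic}[1]
\State $T,U\gets\emptyset$; start the base selector and chains $1,\ldots,L$
\For{each arriving element $v$}
\If{$v$ is light, $\|c(T\cup\{v\})\|_1\le d/6$ and $\Delta_f(v|T)\ge\phi\|c(v)\|_1/(16d)$}\label{ln:light}
\State $T\gets T\cup\{v\}$
\EndIf
\State $g(v)\gets\Delta_f(v|U)$
\State \textbf{if} $g(v)\ge\tau_0$ and the base selector is not full \textbf{then} offer $v$ to it
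\State \textbf{if} $\tau_i\le g(v)<\tau_{i-1}$ for some $i\in[L]$ \textbf{then} offer $v$ to chain $i$
\State \textbf{if} the offer was accepted \textbf{then} $U\gets U\cup\{v\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Light elements are also offered to the selectors. Thus the destination of an offer does not depend on the cost of the offered element. The solution $S_I$ is the best feasible set seen so far among the singletons, the sets $T$ and the sets of the individual selectors.

We maintain guesses lazily, as in~\cite{BMKK}. Let $f_{\max}$ be the largest singleton utility so far, including the arriving element. Put $\Gamma=\max\{16/\gamma,2^Ln_0/\eta\}$. We run Algorithm~\ref{alg:str} for the integer powers of two in $[f_{\max},\Gamma f_{\max}]$. While $\phi>\Gamma f_{\max}$, no element reaches any threshold, so starting a guess late does not change its behavior.

\subsection{The TiltWindow Algorithm}

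\Win{} keeps \Str{} instances at checkpoints and prunes them by their utilities, following~\cite{BO,CNZ,ELVZ,WLT}. Our guarantee for an instance holds only in expectation, so pruning by the actual utilities could bias the survivors. We prune by simulated utilities instead.

An \emph{epoch} starts at each time $1,W+1,2W+1,\ldots$ and lasts $2W$ steps. Every window lies in the oldest running epoch. Let $\alpha$ be the loss bound of Theorem~\ref{thm:str} below. Each running epoch performs these steps at time $t$.
\begin{enumerate}
\item Open a checkpoint at $t$. It has one \emph{real} instance of \Str{} and $\Theta(\log2W)$ groups of $\lceil32\alpha^2\rceil$ \emph{simulated} instances. A simulated instance sees the same elements, with its own independent costs drawn from $\D$.
\item Feed $v_t$ to all instances. For a checkpoint $x$, let $\hat u[x,t]$ be the median over its groups of the average simulated utility.
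\item While three consecutive checkpoints satisfy $\hat u[x_{i+2},t]\ge\hat u[x_i,t]/2$, delete $x_{i+1}$.
\end{enumerate}
The output $S_t$ is the real solution at the first checkpoint $x'\ge t'$ of the oldest running epoch.

\subsection{Theoretical Analysis}

Lemmas~\ref{lm:light} and~\ref{lm:heavy} establish the two observations above. Lemma~\ref{lm:var} controls the fluctuations of the optimum. We then analyze \Str{} and transfer its guarantee to sliding windows.

\begin{lemma}\label{lm:light}
Fix a guess $\phi$. Given the final set $T$, the probability that it is feasible is at least $1/2$. Every feasible set $O\subseteq I$ of light elements satisfies $\min\{f(O),\phi\}\le192f(T)+\phi/16$.
\end{lemma}
\begin{proof}
Condition on all the totals $\|c(v)\|_1$. They determine $T$. The cost vectors remain independent, and each has exchangeable coordinates. So $c_j(T)$ has mean $u=\|c(T)\|_1/d\le1/6$, and is a sum of independent terms in $[0,1/\Lambda]$. By the Chernoff bound,
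\[
\Pr[c_j(T)>1]\le(eu)^\Lambda\le eu\,2^{1-\Lambda}.
\]
Since $du\le\min\{d,2W\}\le2^\ell$, the sum over $j$ is below $1/2$.

If some light element fails the budget test in Line~\ref{ln:light}, then $\|c(T)\|_1\ge d/6-1/\Lambda\ge d/12$. This gives $f(T)\ge\phi/192$. Otherwise every $v\in O\setminus T$ failed the gain test. By submodularity, $f(O)\le f(T)+\phi\|c(O)\|_1/(16d)\le f(T)+\phi/16$.
\end{proof}

\begin{lemma}\label{lm:heavy}
The base selector is an $(n_0,p_0)$-selector with $p_0=\frac34e^{-40}$. With probability at least $15/16$, no feasible subset of $I$ has more than $K=256\Lambda^3n_0/\eta$ heavy elements.
\end{lemma}
\begin{proof}
A feasible set has total cost at most $d$, so it has at most $d\Lambda$ heavy elements. This settles the case $d\le\lceil\log_2W\rceil$. In the other case $|I|\le2^{\ell-1}$.

We first bound the number of heavy elements in a feasible set by $\Lambda^2/\mu$, with probability at least $15/16$. If $d\mu\le\Lambda$, the bound $d\Lambda$ suffices. Otherwise, all elements of $I$ have total cost at least $d\mu/2$, except with probability $|I|e^{-\Lambda/8}\le1/16$. Feasible sets then have at most $2/\mu$ elements.

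Now take $h$ from~\eqref{eq:n0}. If $h+1>\Lambda^2/\mu$, we have just bounded the number by $h$. If not, then $a_\D(h+1)>\Lambda$, and some $h+1$ elements are feasible with probability at most $(|I|e^{-\Lambda})^{h+1}\le1/16$. Since $h\le K$, the second claim follows.

For the first claim, assume $n_0>1$. Apply Lemma~\ref{lm:growth} to $\D$ with $n=2n_0$ and $R=32\Lambda$. Its hypotheses hold because $2Rn_0\le\eta h/(2\Lambda^2)$ and $h\mu\le\Lambda^2$. It gives $a_\D(2n_0)\le1$, and Lemma~\ref{lm:look} applies.
\end{proof}

\begin{lemma}\label{lm:var}
The optimal utility $Y=\OPT(I)$ on a fixed substream satisfies $\E Y^2\le2(\E Y)^2$.
\end{lemma}
\begin{proof}
Let $O$ be optimal, and let $Y_v$ be the optimal utility on $I\setminus\{v\}$. Then $0\le Y-Y_v\le f(O)-f(O\setminus\{v\})\le f_{\max}$. By submodularity, $\sum_v(Y-Y_v)\le Y$. As $Y_v$ does not depend on $c(v)$, the Efron--Stein inequality~\cite{BLM} gives $\mathrm{Var}\,Y\le\sum_v\E(Y-Y_v)^2\le f_{\max}\E Y$. Singletons are feasible, so $f_{\max}\le\E Y$.
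\end{proof}

\begin{theorem}\label{thm:str}
For every fixed substream $I$ of length at most $2W$, \Str{} satisfies $\E f(S_I)\ge\E[\OPT(I)]/\alpha$, where $\alpha=O(\eta^{-1}\log\ell)$.
\end{theorem}
\begin{proof}
Write $F=f(S_I)$ and $Y=\OPT(I)$, and assume $\E Y>0$. Consider the power of two $\phi\in[\E Y,2\E Y)$. It is at least $f_{\max}$, so it is never dropped. By Lemma~\ref{lm:var},
\begin{equation}\label{eq:min}
\E\min\{Y,\phi\}\ge\E\Big[Y-\frac{Y^2}{4\phi}\Big]\ge\E Y-\frac{(\E Y)^2}{2\phi}\ge\frac{3\phi}8.
\end{equation}
Split an optimal set into its light part $O_1$ and its heavy part $O_2$. Lemma~\ref{lm:light} gives
\begin{equation}\label{eq:o1}
\E\min\{f(O_1),\phi\}\le384\,\E F+\phi/16.
\end{equation}

We turn to $O_2$. By submodularity, $f(S)\ge\sum_{v\in S}g(v)$ for all $S\subseteq U$, and $f(O_2)\le\sum_{v\in U\cup O_2}g(v)$. Let $G_0$ be the sum of $g(v)$ over all offers to the base selector. For chain $i$, let $\len_i$ be the size of its largest set. Let $\rk_i$ be the largest size of a feasible subset of the elements offered to it.

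Suppose that $|O_2|\le K$. We distinguish two cases.

\textbf{Case 1.} The base selector is full. Then $F\ge n_0\tau_0=\eta\phi$.

\textbf{Case 2.} It is not full. Then it was offered every element with $g(v)\ge\tau_0$. At most $3\len_i+\rk_i$ elements of $U\cup O_2$ have gain in $[\tau_i,2\tau_i)$. Those with gain below $\tau_L$ belong to $O_2$, and contribute at most $K\tau_L\le\phi/16$.

In both cases,
\begin{equation}\label{eq:o2}
\min\{f(O_2),\phi\}\le F/\eta+G_0+\sum_{i=1}^L2\tau_i(3\len_i+\rk_i)+\phi/16.
\end{equation}
The gain $g(v)$ and the destination of $v$ are determined before $c(v)$ is revealed. So each offer to the base selector is accepted with conditional probability at least $p_0$, and $\E G_0\le\E F/p_0$.

For the same reason, we may draw the costs offered to each chain from its own infinite i.i.d.\ sequence. Lemma~\ref{lm:chain} holds for all prefixes at once, so it applies to the random number of offers. A chain with $\tau_i>f_{\max}$ receives no offers. For the others, $\tau_i\len_i\le F$ and $\tau_i\le f_{\max}\le F$. Hence $\E[\tau_i\rk_i]=O(\E F/\eta)$.

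By Lemma~\ref{lm:heavy}, the event $|O_2|>K$ adds at most $\phi/16$ to $\E\min\{f(O_2),\phi\}$. Since $Y\le f(O_1)+f(O_2)$, inequalities \eqref{eq:min}--\eqref{eq:o2} give
\[
3\phi/8\le O(L/\eta)\,\E F+3\phi/16.
\]
As $L=O(\log\ell)$, the theorem follows.
\end{proof}

\begin{theorem}\label{thm:win}
On i.i.d.\ costs, \Win{} has loss at most $14\alpha=O\big(\frac{\log\ell}{1-\delta}\big)$.
\end{theorem}
\begin{proof}
Let $u[x,t]$ and $o[x,t]$ be the expected utilities of \Str{} and of the optimum on $\langle v_x,\ldots,v_t\rangle$. Then $o\le\alpha u$, and $u[x,t]$ is nondecreasing in $t$.

By Lemma~\ref{lm:var}, a simulated utility has variance at most $2\alpha^2u^2$. By Chebyshev's inequality, a group average lies in $[u/2,3u/2]$ with probability at least $3/4$. With $\Theta(\log2W)$ groups, the median does so with probability at least $1-1/(8W^2)$. For the analysis, let deleted instances keep running. With probability at least $1/2$, the estimates for all intervals of the epoch are then accurate in this sense. Fix simulated costs for which this holds.

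If $x'=t'$, then $o[t',t]\le\alpha u[x',t]$. Otherwise $x'$ has a predecessor $x<t'$, since the first checkpoint of an epoch is never deleted. The two became neighbors through a deletion at some time $t^*\in[x',t]$. Therefore
\[
u[x,t^*]\le2\hat u[x,t^*]\le4\hat u[x',t^*]\le6u[x',t^*]\le6u[x',t].
\]
The intervals $[x,t^*]$ and $[x',t]$ cover the window. So $o[t',t]\le o[x,t^*]+o[x',t]\le7\alpha\,u[x',t]$.

The checkpoint $x'$ depends only on the simulated costs. Its real instance thus has conditional expected utility $u[x',t]$. Averaging over the simulated costs loses at most a further factor $2$.
\end{proof}

\textbf{The Complexity of \Win.}
Fix $\delta$. Since $n_0\le1/\gamma$, an instance has $O(\log(\ell/\gamma))$ guesses. Each guess makes $O(1)$ calls per element and stores $O(\gamma^{-1}\log\ell)$ elements. Positive estimates differ by a factor of at most $\theta/\gamma$, and after pruning they halve at every second checkpoint. So there are $O(\log(2\theta/\gamma))$ checkpoints. The real instances together store
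\begin{equation}\label{eq:mem}
O\big(\gamma^{-1}\log\ell\cdot\log(\ell/\gamma)\cdot\log(2\theta/\gamma)\big)
\end{equation}
elements, and only these can be output. The simulations multiply time and space by $O(\log^2\ell\cdot\log2W)$. In total, \Win{} makes $\mathrm{polylog}(W\theta/\gamma)$ calls per element and stores $\gamma^{-1}\mathrm{polylog}(W\theta/\gamma)$ elements, for every $d$.

\subsection{Discussion}\label{sec:disc}

Different resources may have different cost distributions. Only Lemmas~\ref{lm:light} and~\ref{lm:heavy} used that the $\D_j$ are equal. We can replace the symmetry argument by the exponential prices of Awerbuch, Azar and Plotkin~\cite{AAP}.

\begin{theorem}\label{thm:nonid}
On independent costs, a variant of \Win{} has loss $O(\eta^{-1}\log2d)$. For fixed $\delta$, it makes $\mathrm{polylog}(dW\theta/\gamma)$ calls per element and stores $\gamma^{-1}\mathrm{polylog}(dW\theta/\gamma)$ elements.
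\end{theorem}
\begin{proof}
Use $\Lambda=\lceil\log_24d\rceil$, $n_0=1$, $K=d\Lambda$, $L=\lceil\log_216K\rceil$ and $\Gamma=\max\{64/\gamma,2^L/\eta\}$. Every feasible set has at most $K$ heavy elements, and $K\tau_L\le\phi/16$.

Let $\Psi(T)=\frac1d\sum_j2^{\Lambda c_j(T)}$. In Line~\ref{ln:light}, add a light element $v$ if
\[
\Psi(T)\le2\qquad\text{and}\qquad\Delta_f(v|T)\ge\frac{\phi}{32\Lambda}\big(\Psi(T\cup\{v\})-\Psi(T)\big).
\]
This threshold is at least $\phi\gamma/64$, which justifies $\Gamma$. An addition at most doubles $\Psi$. So $\Psi(T)\le4$, and $T$ is feasible.

If the final $\Psi(T)$ exceeds $2$, then $f(T)\ge\phi/(32\Lambda)$. Otherwise, as $2^x-1\le x$ on $[0,1]$, every rejected light $v$ has $\Delta_f(v|T)\le\frac\phi{32d}\sum_j2^{\Lambda c_j(T)}c_j(v)$. Summing over $O_1$ gives $f(O_1)\le f(T)+\phi/16$. Hence~\eqref{eq:o1} holds with $32\Lambda$ in place of $384$. The rest of the analysis is unchanged.
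\end{proof}

\section{Lower Bounds}\label{sec:lb}

Call an algorithm \emph{$M$-bounded} if, after each arrival, it holds at most $M$ elements, chosen from those it held before and the new one, and outputs a subset of them. It may be randomized, know $f$ in advance, and keep unlimited other information. \Win{} is $M$-bounded with $M$ as in~\eqref{eq:mem}. In this section, hidden constants may depend on $\delta$.

\subsection{Independent Costs}

In the hard instance, elements of low utility arrive first. The optimum chooses the few valuable elements first and then fits the others around them. An algorithm with small memory must decide in the opposite order. This ordering is the ``big decisions first'' principle of Rubinstein and Singla~\cite{RS}. Here the constraint cannot be designed, and must arise from i.i.d.\ costs.

\begin{theorem}\label{thm:lb}
Fix $\delta\in(0,1)$, and put $b=\lceil1/\delta\rceil$ and $c=1/(4b(b+1))$. For all $d$ and $W$ with $\ell$ sufficiently large, there is an instance with an additive utility, two-valued i.i.d.\ costs at most $\delta$, and $\gamma^{-1},\theta\le\ell$, on which every $2^{\ell^c}$-bounded algorithm has loss $\Omega(\log\ell)$.
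\end{theorem}
\begin{proof}
Let $p=d^{-1/(b+1)}$. Each cost is \emph{large}, equal to $2/(2b+1)$, with probability $p$. Otherwise it is $\gamma=1/\ell$. A feasible set has at most $b$ large costs in each knapsack. For sets of size at most $\ell/(2b+1)$, this condition is also sufficient.

Let $k_0=\lceil\ell^c\rceil$, $L=\lfloor c\log_2\ell\rfloor$ and $k_i=2^ik_0$. For $i\in[L]$, group $i$ has $m_i=\lceil\exp(5(2k_i)^b)\rceil$ elements, each of utility $1/k_i$. The groups arrive in the order $L,L-1,\ldots,1$. Their total size $N$ satisfies $\ln N=O(\ell^{1/(2b+2)})$. So $N\le W$ and $\ln N=o(1/p)$. We consider time $t=N$.

\textbf{Step 1: saturated knapsacks.}
Call a set \emph{regular} if, for any $b$ of its members, the number of knapsacks in which all $b$ are large lies in $[1/(2p),2/p]$. This number is binomial with mean $dp^b=1/p$. So the entire stream is regular, except with probability $2N^be^{-1/(8p)}=o(1/\ell)$.

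A set \emph{saturates} a knapsack if $b$ of its members are large there. In a feasible set, different $b$-subsets saturate disjoint collections of knapsacks. A regular feasible set of size $q$ therefore saturates between $\binom qb/(2p)$ and $2\binom qb/p$ knapsacks. As $e^{-2p}\le1-p\le e^{-p}$, the probability that a fresh element is large in none of them lies in
\begin{equation}\label{eq:avoid}
\Big[\exp\big(-4\tbinom qb\big),\ \exp\big(-\tfrac12\tbinom qb\big)\Big].
\end{equation}

\textbf{Step 2: the optimum.}
Scan the groups in the order $1,\ldots,L$. From group $i$, take the first $k_i$ elements that are not large in any currently saturated knapsack. The set has fewer than $2k_i\le\ell/(2b+1)$ elements during this scan, so it stays feasible. While it is regular, each scanned element qualifies with conditional probability at least $\exp(-4(2k_i)^b)$, by~\eqref{eq:avoid}. This probability times $m_i$ is at least $\exp((2k_i)^b)$. By the Chernoff bound, all groups supply their elements with probability $1-o(1)$. Thus $\E[\OPT_t]\ge(1-o(1))L$.

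\textbf{Step 3: the algorithm.}
Put $M=2^{\ell^c}$, $a=8k_0$, $q_i=96bk_i$ and $H_i=\binom{q_i}b$. Then
\[
H_i\ge(96k_i)^b\ge8\ln m_i,\qquad H_i\ge q_i,\qquad\ln M\le a/8.
\]
Let $R_i$ be the set held just before group $i$ arrives. The costs in group $i$ are independent of $R_i$ and its costs. We exclude two events for each $i$.
\begin{enumerate}
\item[(a)] Some regular feasible set contains $2q_i$ elements of group $i$. Expose the costs of $q_i$ of them and apply~\eqref{eq:avoid} to the others. A union bound gives probability at most $m_i^{2q_i}e^{-q_iH_i/2}\le e^{-q_iH_i/4}$.
\item[(b)] Some regular feasible set contains $q_i$ elements of $R_i$ and $a$ elements of group $i$. Condition on the past and apply~\eqref{eq:avoid}. The probability is at most $M^{q_i}m_i^ae^{-aH_i/2}\le e^{-aH_i/4}$.
\end{enumerate}
So, except with probability $o(1/\ell)$, the stream is regular and none of these events occurs. Assume this.

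The groups from which $S_t$ takes fewer than $a$ elements contribute at most $\sum_{j\ge1}a/k_j\le8$. If there are other groups, let $i$ be the smallest of them. By (a), group $i$ contributes at most $2q_i/k_i$. All members of $S_t$ from groups $j>i$ belong to $R_i$. By (b), they contribute at most $q_i/k_i$. Hence $f(S_t)\le8+288b$.

A feasible set always has utility at most $1/\gamma=\ell$. Therefore $\E f(S_t)=O(1)$, and the loss is $\Omega(L)$.
\end{proof}

On these instances~\eqref{eq:mem} is $O(\ell\log^3\ell)$, far below $2^{\ell^c}$. Theorems~\ref{thm:win} and~\ref{thm:lb} thus match for every fixed $\delta$, jointly in $d$ and $W$. Taking $W\ge2^d$ shows that the dependence on $d$ in Theorem~\ref{thm:nonid} is also optimal.

\subsection{Dependent Costs}

Independence between elements is not enough for our upper bounds. The following instance adapts the disjoint groups construction of Babaioff, Immorlica and Kleinberg~\cite{BIK}.

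\begin{theorem}\label{thm:dep}
For all $d$ and $W$ with $\ell$ sufficiently large, there is a distribution on $[1/\ell,2/3]^d$ with the following property. If the cost vectors are drawn independently from it and $f(S)=|S|$, then every $M$-bounded algorithm has loss $\Omega(\ell^{1/4}/\log2M)$.
\end{theorem}
\begin{proof}
Let $k=\lfloor\ell^{1/4}\rfloor$ and $J=k^{2k}\le W$. Fix $J$ partitions of $[d]$ into $k$ parts such that any two parts from different partitions intersect. Random partitions fail this with probability at most $(Jk)^2e^{-d/k^2}<1$.

An element picks one of the $Jk$ parts uniformly. It costs $2/3$ on that part and $1/(3k)$ elsewhere. A set is feasible exactly when it consists of distinct parts of one partition. We consider time $t=J$.

All parts of a given partition appear with probability at least $\binom Jkk!\,(Jk)^{-k}(1-1/J)^{J-k}\ge k^{-k}/6$. These events are increasing functions of disjoint sets of multinomial counts, which are negatively associated~\cite{DR}. So the probability that none occurs is at most $\exp(-k^k/6)$, and $\E[\OPT_t]=\Omega(k)$.

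Call an arrival a \emph{hit} if the algorithm holds an element from the same partition at that moment. The expected number of hits is at most $J\cdot M/J=M$. If $|S_t|\ge j+2$, then the second member of $S_t$ to arrive was a hit, and $j$ more elements of its partition followed. After any given hit, this happens with probability at most $\binom JjJ^{-j}\le1/j!$. Thus $\Pr[|S_t|\ge j+2]\le M/j!$, and $\E|S_t|=O(\log2M)$.
\end{proof}

\section{Related Work}\label{sec:rel}

\begin{table}[ht]
\centering\small
\caption{Loss factors for $d$ knapsacks with fixed $\delta<1$ and adversarial order.}\label{tbl}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Source}&\textbf{Data model}&\textbf{Costs}&\textbf{Loss}\\\hline
Yu et al.~\cite{YXC}&append-only stream&adversarial&$O(d)$\\
Chan et al.~\cite{CJTW}&online, free disposal&adversarial&$O(d)$ and $\Omega(d/\log d)$\\
Wang et al.~\cite{WLT}&sliding window&adversarial&$O(d)$\\\hline
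Theorems~\ref{thm:win} and~\ref{thm:lb}&sliding window&i.i.d.&$\Theta(\log\ell)$\\
Theorem~\ref{thm:nonid}&sliding window&independent&$O(\log2d)$\\
Theorem~\ref{thm:dep}&sliding window&i.i.d.\ vectors&$\Omega(\ell^{1/4}/\log2M)$\\\hline
\end{tabular}
\end{table}

\textbf{Submodular maximization in streams.}
Our use of guesses and gain thresholds comes from Badanidiyuru et al.~\cite{BMKK}. For one knapsack, Hajiaghayi, Mittal and Monemizadeh~\cite{HMM} recently obtained the optimal single-pass factor $1/2-\varepsilon$. Table~\ref{tbl} lists results for many knapsacks. Chan et al.~\cite{CJTW} make the same slack assumption as we do, and lose $O(d/\eta^2)$ when all costs are positive. Kesselheim et al.~\cite{KRTV} randomize the order instead of the costs. For additive utilities and fixed $\delta\le1/2$, their loss is still a power of $d$. Checkpoint pruning originates in smooth histograms~\cite{BO} and was adapted to submodular utilities in~\cite{CNZ,ELVZ,WLT}. We know of no earlier guarantee for streaming SMDK that exploits random costs.

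\textbf{Sequential selection and prophet inequalities.}
Coffman, Flatto and Weber~\cite{CFW} study the selection of random numbers under one sum constraint. The closest predecessor of Corollary~\ref{cor:prophet} is the work of Stanke~\cite{Sta}. He finds an asymptotically optimal policy for random vectors, based on a linear price test. There the dimension and an absolutely continuous distribution are fixed, and the number of vectors tends to infinity. Our bound is only a constant factor, but it is uniform in all three.

Rubinstein~\cite{Rub} gives a prophet inequality for arbitrary downward-closed constraints. For $\{0,1\}$ values it loses a logarithm of the number of items. His rule accepts an item if a success probability does not drop too much, and the first test of \Sel{} follows that idea. The tilt and Lemma~\ref{lm:growth} are what let us avoid the logarithm. Grouping values by powers of two also appears there. Rubinstein and Singla~\cite{RS} show that general constraints and values force a nearly squared logarithmic loss, and Zhang~\cite{Zha} obtains tight bounds.

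\section{Conclusion}\label{sec:con}

For i.i.d.\ costs bounded away from the budget, we determined the optimal small-memory loss of SMDK over sliding windows to be $\Theta(\log\min\{d,\log W\})$. When all elements have equal additive utility, the loss is constant. The logarithm comes from the order in which different scales of utility arrive. We leave three questions open: whether the slack can be removed, whether the distribution can be learned from the stream without further loss, and whether the $O(\log\log W)$ bound extends to knapsacks with different distributions.

\end{document}
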